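# WHAT DOES SCARCITY SELECT? CONDITIONING VERSUS INTERVENING IN RANDOM PROBABILISTIC AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal studies of learnability compare two ways of obtaining a corpus with a prescribed event count from a randomly weighted automaton. One can **intervene** on the sampler, or **condition** on the count arising naturally. We ask what conditioning selects when the weights are Dirichlet distributed, and give three answers. First, for at-least-once counts, the two procedures coincide exactly when the topology satisfies a no-return condition and the prior satisfies a flow conservation law. Exact counts are confounded under every Dirichlet prior, outside two special families. Second, a fixed count arises in $K$ strings with probability of order $K^{-\kappa}(\log K)^{m-1}$, where $\kappa$ solves a cut problem and $m$ is the length of the longest chain of optimal solutions. The selected automata collapse onto such a chain, so that everything outside it becomes scarce together with the target. Third, conditioning is computationally harder than intervening. For acyclic binary automata with uniform weights and a unigram learner, the interventional estimand can be approximated in polynomial time, while approximating the observational one is NP-hard.

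## 1 INTRODUCTION

When a pattern is rare in a training corpus, the generator may have disfavored it, or the experimenter may have suppressed it. The paper *Measuring Scarcity–Complexity Collision in Language Model Estimation* (henceforth SCC; see also Snæbjarnarson et al., 2026) compares these situations using deterministic probabilistic finite-state automata with Dirichlet weights. It develops a sampler that enforces event counts, and finds that the resulting learning curves can differ sharply from observational ones. It attributes a reversed trend at low counts to structural confounders, which it does not identify.

The theory in that work concerns the interventional side of the comparison. We ask about the other side: *which automata does conditioning on a count select?* The answer can be far from the target. Draw a trigram model from the uniform prior, and suppose that one symbol is absent from a large corpus. One might expect that the model merely dislikes that symbol. We show that, with high probability, it generates almost nothing but the empty string.

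Our answer has three components: *(i)* a graph criterion that is necessary and sufficient for at-least-once conditioning to agree with intervening (§3); *(ii)* the probability of natural scarcity, up to constants, and a description of the automata it selects, for every topology and target (§4); and *(iii)* a complexity separation between the two estimands (§5). We apply the first two to three families of automata in §6.

## 2 RANDOM AUTOMATA, COUNTS AND CONFOUNDING

A **topology** is a finite directed multigraph on $Q\cup\{\bot\}$ with an initial state $s\in Q$. Its edge set $E$ consists of the transitions of a deterministic automaton and one EOS edge $q\to\bot$ for each accepting state. We identify **strings** with paths from $s$ to $\bot$, and assume that every state and edge lies on a string. A **completion** of a state is a path from it to $\bot$. We write $e^-$ for the source of an edge $e$.

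A **weighting** $\omega\in\Omega$ gives the edges positive weights that sum to one at each state. It defines the language model $p_\omega(\pi)=\prod_{e\in\pi}\omega_e$. The **prior** draws the weights at each state independently from a Dirichlet distribution with **pseudo-counts** $\alpha_e>0$. The uniform prior is $\alpha\equiv1$.

A **target** is a set $\mathcal T\subseteq E$ that some strings use and others avoid. Symbols, transitions and states are represented by their edges, with a state represented by the edges leaving it. For a corpus $\mathrm D$ of $K$ independent strings, the count $\#\mathrm D$ is either the number of strings that use $\mathcal T$ (**at-least-once**) or the total number of uses (**exact**).

**Intervening vs. conditioning.** Both procedures draw $\mathrm D$ from $p_\omega^{K}(\cdot\mid\#\mathrm D=N)$. Under intervention, $\omega$ follows the prior. Under observation, it follows the posterior given $\#\mathrm D=N$. A learner turns $\mathrm D$ into a model $\hat p$, and its expected scores under the two procedures are $\mu_{\rm int}$ and $\mu_{\rm obs}$. For a target state $q$, SCC's per-state score is

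$$\mathrm M_q=\frac{\sum_\sigma \overrightarrow{p_\omega}(\sigma)\,D_{\rm KL}\big(p_\omega(\cdot\mid q)\,\|\,\hat p(\cdot\mid\sigma)\big)}{\sum_\sigma\overrightarrow{p_\omega}(\sigma)},\tag{1}$$

where $\sigma$ ranges over prefixes ending at $q$ and the arrow denotes prefix probability.

**Confounding.** The **shape** $S(\omega)$ is the collection of all laws $p^K_\omega(\cdot\mid\#\mathrm D=N)$. It is the part of the automaton that still influences the corpus once the count is fixed. We call the target **unconfounded** if $\#\mathrm D$ is independent of $S$ for every $K$. This is the usual ignorability condition (Rosenbaum & Rubin, 1983). It gives $(S,\mathrm D)$ the same law under both procedures.

## 3 A CRITERION FOR THE ABSENCE OF CONFOUNDING

A state is **open** if it can be reached from $s$ without using $\mathcal T$, and has both a completion that uses $\mathcal T$ and one that does not. The **decision graph** consists of the open states, their outgoing edges, and two sinks $\mathbf 0$ and $\mathbf 1$. An edge is redirected to $\mathbf 1$ if it is a target edge or makes a later target edge unavoidable. A non-target edge is redirected to $\mathbf 0$ if it makes a later target edge impossible.

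An open state $g$ is a **gate** if no other open state lies on all paths from $g$ to the sinks. Its **cell** $[g]$ consists of the open states all of whose paths to the sinks pass through $g$. The cells partition the open states (App. A.1). The **divergence** $\operatorname{div}[g]$ is the total pseudo-count leaving $[g]$ minus the total entering it, in the decision graph.

**Theorem 3.1** (Flow Criterion). *For at-least-once counts, the following are equivalent.*

1. *The target is unconfounded.*
2. *The observational and interventional laws of $\mathrm D$ coincide for all $K$ and $N$.*
3. *(a) No open state can be reached after a target edge, and (b) every cell that does not contain $s$ has divergence zero.*

*In this case, the probability that a string uses $\mathcal T$ has law $\mathrm{Beta}(a_1,a_0)$, where $a_i$ is the total pseudo-count entering sink $\mathbf i$.*

For a target state $q$, the law of a string given that it visits $q$ determines the normalized prefix weights in Eq. (1), as well as $p_\omega(\cdot\mid q)$. Thus $\mathrm M_q$ depends on $\omega$ only through $S$. Under the criterion, $\mu_{\rm obs}=\mu_{\rm int}$ for *every* learner trained on the strings alone.

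**Corollary 3.2** (Removing Confounding with the Prior). *Let $\alpha$ be the vector of edge counts of a finite corpus that uses every edge. Then every target that no string uses twice is unconfounded. In an acyclic topology, this covers all state and transition targets simultaneously.*

Exact counts leave much less room. Let $Z_j(\omega)$ be the probability that a string uses $\mathcal T$ exactly $j$ times. These are the numbers that SCC's binning semiring computes.

**Theorem 3.3** (Exact Counts). *Suppose that a target is unconfounded for exact counts under some Dirichlet prior. Then, for some $d\ge1$, either every string uses it $0$ or $d$ times, or $Z(\omega)$ is a geometric distribution on $\{0,d,2d,\dots\}$ for every $\omega$.*

In the first case the two kinds of count are equivalent, so Thm. 3.1 applies. The results of this section are proved in App. A.

## 4 THE AUTOMATA THAT SCARCITY SELECTS

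We now fix the topology, prior and target, together with an attainable count $N$ of either kind, and let $K$ grow. The notation $\asymp$ and $\lesssim$ hides constants that depend only on these fixed data.

**Definition 4.1** (Bypass). A **bypass** $B$ is the set of edges used by a nonempty collection of strings that avoid $\mathcal T$. Its **cost** is

$$c(B)=\sum_{\substack{e\notin B\\ e^-\text{ is a state of }B}}\alpha_e .\tag{2}$$

Let $\kappa>0$ be the minimum cost. Let $m$ be the greatest length of a chain $B_1\subsetneq\dots\subsetneq B_m$ of minimum bypasses.

**Theorem 4.2** (Probability of Scarcity). *As $K\to\infty$,*

$$\mathbb P(\#\mathrm D=N)\asymp K^{-\kappa}(\log K)^{m-1}.\tag{3}$$

The reciprocal of Eq. (3) is the expected number of automata one must draw to obtain a single observational data point at count $N$. To describe that automaton, let $z_e(\omega)$ be the expected number of uses of $e$ per string.

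**Theorem 4.3** (Structure of the Selected Automaton). *For each $\delta>0$ there are $C,\eta>0$ such that, for large $K$, the following holds with probability at least $1-\delta$ given $\#\mathrm D=N$. There are minimum bypasses $B_1\subsetneq\dots\subsetneq B_m$ and scales*

$$1=\tau_1>\dots>\tau_{m+1}=1/K,\qquad \tau_{i+1}\le K^{-\eta}\tau_i,$$

*such that, with $B_0=\emptyset$ and $B_{m+1}=E$,*

$$\tau_i/C\le z_e(\omega)\le C\tau_i\qquad\text{for all }e\in B_i\setminus B_{i-1}.\tag{4}$$

In words, almost all strings stay inside $B_1$. Every edge outside $B_m$ has a bounded expected count in the entire corpus, whether or not it belongs to the target.

**Corollary 4.4** (Separation). *Let $B_{\max}$ be the union of all bypasses. Unless $B_{\max}$ is the only minimum bypass, the total variation distance between the observational and interventional corpus laws tends to one.*

The proofs are in App. B.

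## 5 THE COMPLEXITY OF CONDITIONING

SCC replaces rejection sampling by an efficient algorithm on the interventional side. We show that no general replacement exists on the observational side, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

An instance consists of an acyclic topology over $\{0,1\}$ with the uniform prior, a target state $q$ whose only outgoing edge is EOS, and $K$ in unary. We take $N=0$, where the two kinds of count agree. The learner is the maximum-likelihood unigram model over $\{0,1,\text{EOS}\}$, and the score is $\mathrm M_q$.

**Theorem 5.1** (Conditioning Is Harder than Intervening). *On these instances, $\mu_{\rm int}$ can be estimated to additive error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates $\mu_{\rm obs}$ to within any fixed additive constant, or samples the observational corpus to within total variation distance $1/4$.*

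The same hardness follows for the gap $\Delta_{\rm causal}=\mu_{\rm int}-\mu_{\rm obs}$. The proof, in App. C, makes the cheap bypasses encode small set covers.

## 6 THREE CASE STUDIES

**The parity and star-free automaton.** SCC's running example recognizes $aa^*\cup ba^*(ba^*ba^*)^*$, with states *Free*, *Even* and *Odd*. For the targets *Free* and *Even*, only $s$ is open, so at-least-once counts are unconfounded under every prior. For *Odd*, the open state *Even* can follow a target edge, so every prior is confounded. Exact counts are confounded for all three, by Thm. 3.3.

Under the uniform prior, *Odd* has two minimum bypasses of cost one: the $aa^*$ branch, and the automaton with *Odd* removed. A fixed count therefore has probability of order $(\log K)/K$. By Thm. 4.3, when *Odd* is naturally scarce, the whole parity branch is typically rare.

**Full $n$-gram models.** Take $k\ge2$ symbols, all transitions, all states accepting, and the uniform prior. Let the target be one symbol. For bigrams, a bypass containing $j\le k-1$ one-symbol contexts costs at least $(j+1)(k-j)$. The minimum is $k$, attained exactly by the empty string and by $B_{\max}$. Hence $\kappa=k$ and $m=2$.

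For $n\ge3$, consider a bypass that allows $j\ge1$ first symbols. It pays at least $k-j$ at $s$, and one for the target edge at each of those $j$ contexts. It also either omits another edge there or reaches a further context, which costs at least one more. The empty string is thus the only minimum bypass. The selected model produces a nonempty string with probability of order $1/K$.

**Prefix trees.** Target one leaf of the complete binary tree of depth $n\ge2$. Under the uniform prior, cutting any edge on the path to that leaf gives a minimum bypass. Thus $\kappa=1$ and $m=n$, and the two corpus laws become asymptotically disjoint. If each pseudo-count is instead the number of strings through the edge, Cor. 3.2 makes the two laws identical.

## 7 RELATED WORK

The estimands, count constraints and per-state score are taken from SCC and Snæbjarnarson et al. (2026), where the gap between the procedures is shown experimentally. An automaton with Dirichlet weights is a *random walk in a Dirichlet environment* (Sabot & Tournier, 2017). Zero divergence is the hypothesis of Sabot's (2011) time-reversal lemma, which already yields Beta laws for exit probabilities (Sabot & Tournier, 2017, Eq. 3.5). We do not claim the case in which each state is balanced as new probability theory. Thm. 3.1 adds the criterion on cells, its necessity, and its causal meaning. Poudevigne (2019) proves a different converse, characterizing Dirichlet environments by time reversal. Pseudo-counts derived from an imaginary sample also underlie the priors of Heckerman et al. (1995).

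The closest result to §4 is due to Tournier (2009). He shows that minimum exit weights, as in Eq. (2), govern the *upper* tail of expected visit counts, up to an unspecified logarithmic power. We treat scarcity, determine the logarithmic power, and describe the posterior. The use of $z$ as coordinates comes from Sabot (2006), and ordering scales by nested subgraphs goes back to Hepp (1966). Asymptotics of the form (3) are familiar from singular learning theory (Watanabe, 2009), where the difficulty lies in finding the exponents.

Sontag & Roy (2011) prove hardness of posterior sampling for topic models in a restricted parameter regime. Thm. 5.1 needs only uniform priors and the observation that one state was never visited. Its mixing gadget uses the redistribution step of Kipnis et al. (1982), whose convergence on the simplex is studied by Smith (2014).

## 8 CONCLUSION

The selection bias of count-based evaluation can be read from the automaton's graph and prior. A conservation law determines when at-least-once conditioning is harmless, and chains of minimum bypasses determine what scarcity selects. In the worst case, the observational baseline is the intractable half of the comparison.

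**Limitations.** Thm. 3.3 leaves the geometric case undecided. The results of §4 fix the topology and $N$, and their constants can be large. The equality of estimands in §3 assumes that the learner sees only the strings, as in SCC's causal graph. SCC's experiments also supply the true next-symbol distributions during training, which that equality does not cover.

## A PROOFS FOR THE CRITERION

**Notation.** Let $h_v$ be the probability of absorption at $\mathbf 1$ from $v$ in the decision graph. Then $h=h_s$ is the probability that a string uses $\mathcal T$. For an open state, put $o_v=h_v/(1-h_v)$. Let $\hat E$ be $E$ together with a return edge $e_0\colon\bot\to s$ of weight one. This graph is strongly connected.

### A.1 GATES AND CELLS

Fix a simple path from an open state $v$ to a sink. Let $g$ be the last open state on it that lies on all paths from $v$ to the sinks. Any state unavoidable from $g$ is also unavoidable from $v$, so $g$ is a gate. An earlier unavoidable state cannot itself avoid $g$, and so is not a gate. Thus $v$ lies in exactly one cell, and $h_v=h_g$.

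**Lemma A.1** (Cells Are Distinguishable). *If $g$ is a gate and $u\notin[g]$ is open, then $o_u/o_g$ is nonconstant on $\Omega$. It takes each fixed value with prior probability zero.*

*Proof.* No single vertex other than $g$ separates $g$ from the pair of sinks. By Menger's theorem, there are simple paths from $g$ to $\mathbf 0$ and to $\mathbf 1$ that share only $g$. Take a simple path from $u$ to a sink that avoids $g$, and stop it when it first meets these two paths. Let the weights of the two chosen edges at $g$ tend to $1/2$, and all other weights on the three paths tend to one. Then $h_g\to1/2$, while $h_u$ tends to $0$ or $1$. Finally, a nonconstant analytic function on $\Omega$ has null level sets. ∎

### A.2 PROOF OF THEOREM 3.1

Let $X(\pi)\in\{0,1\}$ indicate use of $\mathcal T$, and put $p^i=p_\omega(\cdot\mid X=i)$. The shape carries the same information as $(p^0,p^1)$. We show that each of the three statements is equivalent to independence of $h$ and $S$.

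**Statements 1 and 2.** Given $\omega$, the count is $\mathrm{Bin}(K,h)$. Independence of $h$ and $S$ therefore implies statement 1, which implies statement 2.

Assume statement 2. For a corpus $D=(\pi_1,\dots,\pi_K)$ with count $N$, put $Y_D=\prod_i p^{X(\pi_i)}(\pi_i)$. Equality of the two probabilities of $D$ means

$$\mathbb E[h^N(1-h)^{K-N}Y_D]=\mathbb E[h^N(1-h)^{K-N}]\;\mathbb E[Y_D].$$

Apply this after appending $j$ strings with $X=1$, and sum over those strings. We obtain

$$\mathbb E\big[h^{N+j}(1-h)^{K-N}(Y_D-\mathbb EY_D)\big]=0\qquad\text{for all }j\ge0.$$

Moments determine finite signed measures on $[0,1]$, so $\mathbb E[Y_D\mid h]=\mathbb EY_D$. The $Y_D$ include all monomials in the coordinates of $(p^0,p^1)$. Hence $S$ is independent of $h$.

**Necessity of (a).** Suppose an open state can be reached after a target edge. Then so can its gate $g$. The weights at $g$ can be read from $p^1$, after a prefix that contains a target edge and ends at $g$.

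Let $\sigma$ be a target-free prefix ending at $g$. Let $e$ be the first edge of a simple path from $g$ to a sink, with destination $u$. Then $u\notin[g]$, so $h_u\ne h_g$ almost surely by Lemma A.1 (trivially if $u$ is a sink). The numbers

$$p^1(e\mid\sigma)=\omega_e\frac{h_u}{h_g},\qquad p^0(e\mid\sigma)=\omega_e\frac{1-h_u}{1-h_g}$$

are therefore distinct. The identity $\omega_e=h_g\,p^1(e\mid\sigma)+(1-h_g)\,p^0(e\mid\sigma)$ now determines $h_g$ from $S$. Since $o_s=o_g\,\overrightarrow{p^0}(\sigma)/\overrightarrow{p^1}(\sigma)$, the shape also determines $h$. But $h$ is nonconstant, so it is not independent of $S$.

**Changing $h$ while preserving the shape.** Assume (a) from now on. Write $\bar e$ for the destination of $e$ in the decision graph. For $\theta\in\mathbb R$, define the Doob transform

$$f_\theta(v)=1-h_v+\mathrm e^\theta h_v,\qquad (T_\theta\omega)_e=\omega_e\frac{f_\theta(\bar e)}{f_\theta(e^-)}\tag{5}$$

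on edges leaving open states, and leave the other weights unchanged. This is a weighting because $f_\theta$ is harmonic. By (a), a string visits no open state after it reaches a sink. The product along a string therefore telescopes to

$$p_{T_\theta\omega}(\pi)=\mathrm e^{\theta X(\pi)}p_\omega(\pi)/f_\theta(s).$$

The map $\omega\mapsto p_\omega$ is injective. Consequently, $(T_\theta)$ is a smooth flow whose orbits are exactly the sets of constant shape. It translates $y=\log o_s$ by $\theta$.

**The flow preserves volume.** Write $\omega$ as the statewise softmax of logits $w\in\mathbb R^E$, taken modulo an additive constant at each state. Let $\lambda$ be Lebesgue measure on this quotient. The prior has density proportional to $\prod_e\omega_e^{\alpha_e}$ with respect to $\lambda$.

By Eq. (5), the flow is generated by $\dot w_e=h_{\bar e}$ on edges leaving open states, and $\dot w_e=0$ elsewhere. This field is invariant under the additive constants, so its divergence can be computed in $\mathbb R^E$. Let $P$ be the transition matrix among open states in the decision graph, $G=(I-P)^{-1}$, and $H=\operatorname{diag}(h_v)$. Differentiating the harmonic equations gives, for open $u$,

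$$\frac{\partial h_u}{\partial w_e}=G(u,e^-)\,\omega_e\,(h_{\bar e}-h_{e^-}).$$

Edges into sinks contribute nothing to the divergence, which therefore equals

$$\sum_{u,v}G(u,v)P(v,u)(h_u-h_v)=\operatorname{tr}(HGP)-\operatorname{tr}(HPG)=0,$$

because $G$ and $P$ commute. By Liouville's theorem, the flow preserves $\lambda$.

**The law of $h$ given the shape.** Each weighting is uniquely $T_y\omega^\circ$ with $h(\omega^\circ)=1/2$, and $\omega^\circ$ carries the same information as $S$. In these coordinates $\lambda$ is locally finite and invariant under translation of $y$. It is thus the product of a measure on $\omega^\circ$ and $dy$. Substituting Eq. (5) into $\prod_e\omega_e^{\alpha_e}$ shows that the density of $y$ given $S$ is proportional to

$$\mathrm e^{a_1y}\prod_{\text{gates }g}(1+\rho_g\mathrm e^y)^{-\operatorname{div}[g]},\qquad \rho_g=o_g/o_s.\tag{6}$$

Each $\rho_g$ is constant along orbits, and it equals one for the cell of $s$.

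The divergences sum to $a_0+a_1$. Under (b), Eq. (6) becomes $\mathrm e^{a_1y}(1+\mathrm e^y)^{-a_0-a_1}$. This proves both independence and the Beta law.

Conversely, suppose that $h$ is independent of $S$. The logarithmic derivative of Eq. (6), written in $t=\mathrm e^y$, is

$$a_1-\sum_g\operatorname{div}[g]\,\frac{\rho_gt}{1+\rho_gt}.$$

It must almost surely equal one fixed rational function. By Lemma A.1, the $\rho_g$ are almost surely distinct. A cell violating (b) would thus give a pole at $-1/\rho_g$, forcing $\rho_g$ into a fixed finite set. By the same lemma, this has probability zero. ∎

### A.3 PROOF OF COROLLARY 3.2

No string uses $\mathcal T$ twice, so the two kinds of count agree and (a) holds. Every path from $s$ to an open state $v$ is target-free, and all its states are open. The decision graph therefore retains every edge into $v$. For $v\ne s$, the incoming and outgoing edge counts of a corpus are equal. Summing over a cell gives (b). ∎

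### A.4 PROOF OF THEOREM 3.3

Let $J\ni0$ be the support of $Z$, which does not depend on $\omega$. We may assume $|J|\ge3$. For $i<j<k$ in $J$, define $I_{ijk}>0$ by

$$Z_j^{\,k-i}=I_{ijk}\,Z_i^{\,k-j}Z_k^{\,j-i}.\tag{7}$$

This is the probability ratio of two patterns of per-string counts with the same corpus size and total. The collection $I$ is therefore a function of $S$. Two count laws with the same $I$ have a log-ratio that is affine in $j$, so they are exponential tilts of each other.

Put $F(x)=\sum_jZ_jx^j$ for rational $x\in(0,1)$. Unconfoundedness makes $\mathbb E[F(x)^K\mid I]=\mathbb E[x^{\#\mathrm D}\mid I]$ constant for each $K$. Hence each $F(x)$ is independent of $I$. Given $I$, all the $F(x)$ decrease in the same tilt parameter, so the events $\{F(x)\le t\}$ are nested. Their joint conditional law is thus determined by the marginals, and $Z$ is independent of $I$. Since $I$ is a function of $Z$, it is almost surely constant. By continuity it is constant on $\Omega$.

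Take an ear decomposition of $\hat E$, starting from the cycle formed by $e_0$ and a simple target-free string. Let $H$ be the first stage that contains a target edge, and suppose its last ear has $d$ such edges. Under any weighting of $H$,

$$Z_0=1-a,\qquad Z_{dn}=a(1-r)r^{n-1}\quad(n\ge1).$$

Here $a\in(0,1)$ and $r\in[0,1)$ are the probabilities of using the ear when starting from $s$ and from its endpoint $u$, respectively.

Weightings of $H$ are limits of weightings in $\Omega$, and the string laws converge by Scheffé's lemma. So Eq. (7) still holds, with the same constants. A nonnegative solution of Eq. (7) with two positive entries is positive on all of $J$. It follows that $r>0$, that $J=\{0,d,2d,\dots\}$, and that $u$ is open in $H$.

In $H$ we have $I_{0,d,2d}=(o_s/o_u)^d$. As this is constant, Lemma A.1 places $s$ and $u$ in the same cell, so $a=r$. The count law on $H$ is then geometric, and every $I_{ijk}$ equals one. By Eq. (7), $Z(\omega)$ is geometric for every $\omega$. ∎

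## B PROOFS FOR SCARCITY

### B.1 FREQUENCY PROFILES

Set $z_{e_0}=1$. The map $\omega\mapsto z$ is a bijection onto the positive circulations on $\hat E$ with this normalization. Its inverse normalizes $z$ at each state.

We add $e_0$ to every bypass. Bypasses are then exactly the strongly connected, target-free subgraphs that contain $e_0$. We extend the cost (2) to all unions of cycles. It is additive over components and, by strong connectivity, positive except on $\emptyset$ and $\hat E$.

Let $x_e(\omega)$ be the least integer $t$ such that $e$ lies on a cycle whose edges all have $z\ge2^{-t}$. A circulation is a sum of at most $|\hat E|$ weighted simple cycles, so

$$2^{-x_e}\le z_e\le2|\hat E|\,2^{-x_e}.\tag{8}$$

A **profile** is a vector $x\in\mathbb Z^{\hat E}$ such that each $H_t=\{e:x_e\le t\}$ is a union of cycles and $0\le x_{e_0}\le\log_2(2|\hat E|)$. In particular, $x(\omega)$ is a profile. Put $x_v=\min_{e^-=v}x_e$ and

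$$W(x)=\prod_{e\in E}2^{-\alpha_e(x_e-x_{e^-})}=2^{-\sum_tc(H_t)}.$$

The equality holds because $e$ contributes to $c(H_t)$ exactly when $x_{e^-}\le t<x_e$.

**Lemma B.1** (Mass of a Profile). *For every profile $x$, we have $\mathbb P(x(\omega)=x)\lesssim W(x)$. There is also an event $R_x$ of probability $\gtrsim W(x)$ on which $z_e\asymp2^{-x_e}$ and $\omega_e\asymp2^{-(x_e-x_{e^-})}$ for all $e$.*

*Proof.* If $x(\omega)=x$, Eq. (8) gives $\omega_e\asymp2^{-(x_e-x_{e^-})}$. At each state, choose an edge with $x_e=x_{e^-}$, whose weight is then bounded below. Integrating the Dirichlet density over the other coordinates gives the upper bound.

For the second claim, generate $\omega$ by normalizing independent variables $\Gamma_e\sim\mathrm{Gamma}(\alpha_e)$. Let $R_x$ be the event that $2^{x_e-x_{e^-}}\Gamma_e\in[1,2]$ for all $e\in E$. It has the required probability and weights.

Choose a simple cycle through each $e$ inside $H_{x_e}$, give it weight $2^{-x_e}$, and add these cycles. After normalization we obtain a circulation with $z^*_e\asymp2^{-x_e}$. Its weighting is within constant factors of every weighting in $R_x$. By the Markov chain tree theorem, stationary probabilities are proportional to sums of products of weights over rooted spanning trees. Constant-factor changes in the weights therefore change $z$ by constant factors, and $z\asymp z^*$ on $R_x$. ∎

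Let $\ell(x)\ge0$ be the first level $t$ at which $e_0$ and a target edge lie in the same component of $H_t$.

**Lemma B.2** (Reaching the Target). *We have $h\gtrsim2^{-\ell(x(\omega))}$.*

*Proof.* In a finite irreducible chain with stationary law $\nu$, the expected commute time between $i\ne j$ is $1/(\nu_ip_{ij})$. Here $p_{ij}$ is the probability of reaching $j$ from $i$ before returning to $i$ (Aldous & Fill, 2002, Ch. 2). Commute times satisfy the triangle inequality.

Subdivide each edge of $\hat E$ by a node. The node of $e$ has stationary mass $z_e/V$, for a common normalizer $V$. Every return to it passes through both endpoints of $e$, so its commute time to either endpoint is $V/z_e$. Follow a shortest path in $H_\ell$ from $e_0$ to a target edge. The commute time between these two edges is at most $2|\hat E|V2^\ell$ by the triangle inequality. It is at least $V/h$ by the formula above. ∎

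### B.2 PROOF OF THEOREM 4.2

Put $n=\lceil\log_2K\rceil$.

**Upper bound.** For either kind of count, Lemma B.2 gives a constant $c_0>0$ such that

$$\mathbb P(\#\mathrm D=N\mid\omega)\le\mathbb P(\mathrm{Bin}(K,h)\le N)\le2^N(1-h/2)^K\le2^N\exp(-c_02^{n-\ell}).$$

Call a level $t$ *wasteful* if $H_t$ is not $\emptyset$, $\hat E$ or a minimum bypass. Let $d(x)$ count these levels. For $x_{e_0}\le t<\ell$, one component of $H_t$ is a bypass. Thus $c(H_t)\ge\kappa$, with equality only if $H_t$ is a minimum bypass. All other wasteful levels have positive cost. As there are finitely many subgraphs, some $\gamma>0$ satisfies

$$W(x)\lesssim2^{-\kappa\ell-\gamma d}.$$

A profile is specified by $x_{e_0}$, its chain of distinct subgraphs, and the number of levels spent at each nonempty proper subgraph. The first two choices have boundedly many options. Given $d$, the wasteful durations have at most $(d+1)^{|\hat E|}$ options. There remain at most $m$ durations of minimum bypasses, whose sum is then determined by $\ell$. Hence

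$$\mathbb P(\#\mathrm D=N)\lesssim\sum_{\ell,d\ge0}(d+1)^{|\hat E|}2^{-\gamma d}\,(\ell+1)^{m-1}2^{-\kappa\ell}\exp(-c_02^{n-\ell})\lesssim2^{-\kappa n}n^{m-1}.\tag{9}$$

**Lower bound.** Fix a longest chain $B_1\subsetneq\dots\subsetneq B_m$ of minimum bypasses. For integers $0=t_0<t_1<\dots<t_m=n$, consider the profile with $H_t=B_i$ for $t_{i-1}\le t<t_i$, with $H_t=\emptyset$ earlier and $H_t=\hat E$ later. There are $\asymp n^{m-1}$ such profiles, each with $W(x)=2^{-\kappa n}$. Their events $R_x$ have bounded overlap, because $z$ determines $x$ up to an additive constant on $R_x$. It suffices to show that $\mathbb P(\#\mathrm D=N\mid\omega)\gtrsim1$ on each $R_x$.

On $R_x$, every vertex $v$ of $B_m$ has a path from $s$ of weight $\gtrsim2^{-x_v}$ and a completion of weight $\gtrsim1$, both within $B_m\setminus\{e_0\}$. This is clear in $B_1$. If $v$ first appears in $B_i$, take simple paths in $B_i$ from a state $u$ of $B_{i-1}$ to $v$, and from $v$ back to $B_{i-1}$, with no interior vertices in $B_{i-1}$. The edge leaving $u$ has weight $\asymp2^{-(x_v-x_u)}$, and all the others have weight $\asymp1$. The claim follows by induction.

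An *excursion* starts at a state $v$ of $B_m$ with an edge outside $B_m$, and ends on its next arrival at a vertex of $B_m$. Any fixed excursion has weight $\asymp2^{-(n-x_v)}$. By the claim, it extends to a string of probability $\gtrsim1/K$ with no additional target edges.

For exact counts, fix one corpus with count $N$. At most $N$ of its excursions contain target edges. Extend each of them to its own string. For at-least-once counts, take $N$ copies of one such string. In both cases we obtain $N'\le N$ strings with total count $N$. Since $h\le\sum_{e\in\mathcal T}z_e\lesssim1/K$ on $R_x$,

$$\mathbb P(\#\mathrm D=N\mid\omega)\gtrsim\binom K{N'}K^{-N'}(1-h)^K\gtrsim1.\qquad∎$$

### B.3 PROOFS OF THEOREM 4.3 AND COROLLARY 4.4

Divide Eq. (9) by the lower bound. As $R\to\infty$, the terms with $d>R$ or $|\ell-n|>R$ contribute a posterior probability that tends to zero, uniformly for large $K$. Choose $R$ to make it at most $\delta/2$.

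Among the remaining profiles, consider those with fewer than $m$ minimum bypasses, or with one that lasts fewer than $2\eta n$ levels. Their number is $O_R((\eta+1/n)n^{m-1})$. For small $\eta$ and large $K$, their posterior probability is also at most $\delta/2$.

Call the other profiles *typical*. Each passes through $m$ minimum bypasses, spends at least $2\eta n$ levels at each, and has at most $R$ wasteful levels. Thus $x_e$ is constant up to $O(R)$ on each $B_i\setminus B_{i-1}$. It is $O(R)$ on $B_1$ and $n+O(R)$ outside $B_m$. Eq. (8) now gives Thm. 4.3.

For Cor. 4.4, the hypothesis implies $B_1\ne B_{\max}$ in every longest chain. Let $\mathcal F$ be the event that each edge of $B_{\max}\cap E$ occurs at least $K/\log K$ times. Under intervention, at least $K-N$ strings avoid $\mathcal T$. Given $\omega$ and their positions, they are independent draws from $p^0$. The law of large numbers shows that $\mathcal F$ has probability tending to one.

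For a typical profile, Eq. (4) and Markov's inequality give $\mathbb P(\mathcal F\mid\omega)\le CK^{-\eta}\log K$. The typical profiles have total prior mass $O_R(K^{-\kappa}n^{m-1})$. By Thm. 4.2, the observational probability of $\mathcal F$ is at most $\delta+o(1)$, and $\delta$ is arbitrary. ∎

## C PROOF OF THEOREM 5.1

The state $q$ emits only EOS, so the unigram learner has score

$$\mathrm M_q=\log(1+\text{mean string length})\in[0,\log(1+|Q|)].$$

To estimate $\mu_{\rm int}$, draw the weights, compute the probabilities of avoiding $q$ by a backward pass, sample the conditioned corpus, and average the scores of independent runs. Hoeffding's inequality bounds the number of runs. Polynomial precision suffices: with $b$ bits, all weights exceed $2^{-b/2}$ except with probability $O(|E|2^{-b/2})$, and rounding then changes corpus probabilities by a factor $1+O(K|Q|2^{-b/2})$.

For hardness, we first allow large alphabets and integer pseudo-counts, and then remove both.

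### C.1 ENCODING SET COVER

Set cover is NP-hard to approximate within any constant factor (Bellare et al., 1993). In gap form, it is NP-hard to distinguish instances with a cover of size at most $k$ (*yes*) from those with no cover of size at most $256k$ (*no*).

Give each set $U_j$ the price $b_j=1$. Add the whole universe as a set $U_0$ with price $b_0=16k$. Let $b^*\le16k$ be the minimum price of a cover. Choose a sufficiently large, polynomially bounded integer $r$ exceeding $256k$ and the numbers of sets and elements. Put $A=r^2$ and $K=r^{12}$. The automaton has a state $u_i$ for each element, a state $v_j$ for each set, and the following edges.

| Edge | Pseudo-count |
|---|---|
| $s\to u_i$ | $K$ |
| $u_i\to v_j$ for $i\in U_j$ | $1$ |
| $v_j\to q$ | $Ab_j$ |
| $v_j\to$ a non-target state that emits only EOS | $1$ |

Let $\mathcal E$ be the event that the corpus avoids $q$.

**A lower bound on $\mathbb P(\mathcal E)$.** Fix a cheapest cover and assign each element to one of its sets. Require each $u_i$ to choose its assigned set with probability at least $1-1/(2K)$. Require each set of the cover to enter $q$ with probability at most $1/(2K)$. These requirements have prior probability at least $(2K)^{-r^2-Ab^*}$, and they imply $h\le1/K$. Hence

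$$\mathbb P(\mathcal E)\ge\tfrac14(2K)^{-2Ab^*}\ge K^{-3Ab^*}.\tag{10}$$

**Frequently visited sets are cheap.** Call $U_j$ *busy* if $v_j$ is visited at least $\sqrt K$ times. Draw the sequence of exits at each $v_j$ in advance. With $a=Ab_j\le K^{1/4}$, its first $\sqrt K$ exits all avoid $q$ with probability

$$\binom{\sqrt K+a}{a}^{-1}\le(a/\sqrt K)^a\le K^{-a/4}.$$

These events are independent across $j$. By a union bound over families of sets, the probability that $\mathcal E$ holds and the busy sets have total price at least $16b^*$ is at most $2^rK^{-4Ab^*}$.

**Frequently visited sets form a cover.** Given the preceding strings, the Pólya urn at $s$ chooses each $u_i$ with probability at least $1/(2r)$. By a Chernoff bound, every $u_i$ is visited at least $K/(4r)$ times, except with probability $r\exp(-K/(16r))$. The sets visited at least $K/(4r^2)$ times then form a cover, and all of them are busy.

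Divide both error bounds by Eq. (10). Given $\mathcal E$, except with probability $2^{-r}$, the busy sets have price below $16b^*$ and contain this cover. In a *yes* instance, $U_0$ is therefore not busy. In a *no* instance, the cover has price below $256k$ and must include $U_0$. The fraction $\varphi$ of strings that visit $v_0$ thus satisfies

$$\varphi<r^{-6}\quad(\textit{yes}),\qquad\varphi\ge\frac1{4r^2}\quad(\textit{no}).\tag{11}$$

### C.2 BINARY ALPHABETS AND UNIFORM WEIGHTS

**Lemma C.1** (Simulating Pseudo-counts). *Let $a_1,\dots,a_d$ be positive integers with sum $w\ge2$. In time polynomial in $w$ and $\log(1/\varepsilon)$, one can construct an acyclic binary network with $d$ exits and the following property. Under the uniform prior, its exit distribution can be coupled with a $\mathrm{Dirichlet}(a_1,\dots,a_d)$ vector at expected total variation distance at most $\varepsilon$.*

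*Proof.* Use $w$ wires. A *mixer* is a state that two wires enter and whose outgoing edges, labeled $0$ and $1$, continue those wires. It maps their masses $(p,p')$ to $(U(p+p'),(1-U)(p+p'))$, where $U$ is uniform. This preserves the $\mathrm{Dirichlet}(1,\dots,1)$ law on the wires.

A *round* consists of $w-1$ mixers arranged as a balanced binary tree, with the wires as leaves. Each non-root mixer passes one output to its parent. The remaining outputs wait for the next round.

Run two walkers independently until they use a common mixer, and together afterward. In each round they meet if both climb to their lowest common ancestor. The two climbs use disjoint mixers. Averaged over the weights, this has probability at least $4^{-\lceil\log_2w\rceil}\ge1/(4w^2)$, regardless of earlier rounds.

Start one walker on the first wire and the other from an independent $\mathrm{Dirichlet}(1,\dots,1)$ vector. After $\lceil4w^2\log(1/\varepsilon)\rceil$ rounds, their output distributions have expected distance at most $\varepsilon$, and the second is still $\mathrm{Dirichlet}(1,\dots,1)$. Send $a_i$ wires to exit $i$, and delete the mixers that cannot be reached from the first wire. ∎

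Replace each of the at most $2r+1$ branching states by such a network, with

$$\varepsilon=2^{-r}K^{-3Ar-1}/(2r+1).$$

The resulting automaton is acyclic, binary and of polynomial size. The routes of all $K$ strings through the original states can be coupled in the two models, with failure probability at most $2^{-r}K^{-3Ar}$. By Eq. (10), their laws given $\mathcal E$ differ by $O(2^{-r})$. So Eq. (11) holds in the new automaton, except with observational probability $O(2^{-r})$.

### C.3 SEPARATING THE SCORES

Let $L\ge1$ be the maximum string length in this automaton. Insert a deterministic path of length $r^6L$ at the non-target exit of $v_0$. This changes no route probabilities. By Eq. (11), except with probability $O(2^{-r})$,

$$\mathrm M_q\le\log(3L)\quad(\textit{yes}),\qquad \mathrm M_q\ge\log(r^4L/4)\quad(\textit{no}).$$

Since $0\le\mathrm M_q=O(\log r)$, the same bounds hold for $\mu_{\rm obs}$ up to $o(1)$. Their gap $\log(r^4/12)$ exceeds any fixed constant for large $r$. An estimator with constant additive error therefore decides the set cover instance. So does one corpus sampled within total variation distance $1/4$, with success probability at least $3/4-o(1)$. Either algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
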